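\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\title{Loss of dimension at the vertices\\ in deterministic mean field games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how singular the distribution of states can become in deterministic mean field games on a network, and in the related optimal control problems. The initial distribution has a bounded density. In each edge, the running cost is $C^2$ and locally uniformly convex for nonzero velocities, and has a modulus of continuity $\omega$ with respect to time or to the distribution of states.

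We prove that the agents who have crossed $k$ vertices, with a speed bounded away from zero and infinity, give a mass at most $C\,\omega\circ\dots\circ\omega(r)$ ($k$ factors) to any interval of length $r$. Conversely, every probability measure on $[0,1]$ with this property is reached from a uniform distribution, on a line with $k$ vertices, and no agent ever stops. Thus, with $\theta$-H\"older costs, the Hausdorff dimension of the agents who do not stop can fall to $\theta^k$ and no further. With merely continuous costs, one vertex can produce any measure without atoms.

The loss also occurs for random data. If the cost in each edge is a function of the velocity plus an independent fractional Brownian motion of index $\theta$, then, on any network, the $k$-th passage times of the agents who have not stopped almost surely have a distribution of dimension exactly $\theta^k$.
\end{abstract}

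\paragraph{MSC codes} 35Q89, 35R02, 49N80, 49N60, 28A78, 60G22.

\section{Introduction}

This paper concerns the distribution of states in deterministic mean field games (MFGs) on a network. Each agent chooses her velocity and pays costs which are regular along the edges but may jump at the vertices. Achdou, Marchi and Tchou \cite{AMT} proved that such games have relaxed equilibria, in the Lagrangian sense of \cite{CC}, carried by Lipschitz trajectories. Their costs may depend on the distribution of states through an arbitrary modulus of continuity. We ask how much can be added to their results about the distribution $m(t)$ when $m(0)$ has a bounded density.

In $\R^d$, with a quadratic cost of motion and couplings bounded in $C^2$, the density stays bounded \cite{C}, whatever this modulus is. On a network, singularities are known to come from agents who stop. Achdou, Mannucci, Marchi and Tchou \cite{AMMT} showed that Dirac masses may build up at a vertex and then travel along the edges, and that, for quadratic costs, they cannot be created inside an edge. The last property is extended to smooth uniformly convex costs in \cite[Remark 3.8]{AMT}; for general costs, the formation of singularities inside the edges is left open there. These results leave room for the hope that the agents who never stop keep an absolutely continuous distribution. We show that this is false, and we find the exact substitute.

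Suppose that the running costs are smooth and locally uniformly convex in each edge for nonzero velocities, with a modulus $\omega$ in time, and let $\omega_k$ be the $k$-th iterate of $\omega$. Our results are the following.
\begin{enumerate}
\item On any network, the agents who have crossed $k$ vertices with a speed in $[\eta,1/\eta]$ give a mass at most $C\omega_k(|I|)$ to any interval $I$ (Theorem \ref{thm:lower}). If $\omega(r)=r^\theta$, their distribution has dimension at least $\theta^k$.
\item Nothing more is true. Every probability measure on $[0,1]$ satisfying such a bound is reached from a uniform distribution, on a line with $k$ vertices, although the speeds stay in $[2/3,2]$ and no vertex ever carries mass (Theorem \ref{thm:converse}).
\item The exponent $\theta^k$ is attained almost surely by random costs. Let the cost in each edge be a function of the velocity plus an independent fractional Brownian toll of index $\theta$. Then the $k$-th passage times of the agents who have not stopped have a distribution of dimension exactly $\theta^k$, and so have their positions between this passage and a next one (Theorem \ref{thm:random}). With Brownian tolls, each vertex halves the dimension.
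\end{enumerate}
The first result applies to every equilibrium of every game of \cite{AMT} with smooth enough edge costs. The examples on the line are turned into games by adding a group of agents who serve as a clock; in the second result the equilibrium is then unique (Theorem \ref{thm:mfg}). In particular, under the assumptions of \cite{AMT}, a single vertex can turn a uniform distribution into any measure on $[0,1]$ without atoms, even with quadratic costs. Hence the absence of new point masses in \cite{AMMT,AMT} cannot be improved to any quantitative statement.

The closest results that we know concern the inviscid Burgers equation with rough initial data. For Brownian data, the regular Lagrangian points form a set of dimension $1/2$, see Sinai \cite{Si} and Bertoin \cite{Be}. For fractional Brownian data of index $\theta$, the value $\theta$ was predicted in \cite{SAF}; the lower bound is due to Handa \cite{Ha} and the upper bound to Molchan \cite{Mo}. The first passage time in our problem is an analogue of the inverse Lagrangian map, so for $k=1$ our exponent is theirs. For $k\ge2$, the roughness enters $k$ times, and one has to compose maps which are singular and dependent. We have not found the exponent $\theta^k$ in the literature. A Burgers equation whose forcing is Brownian in space is studied in \cite{CD} through the Laplace exponent of the velocity. Hamilton--Jacobi equations on networks with time-dependent, or only time-measurable, Hamiltonians are the subject of \cite{Po,Br}.

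The mechanism is simple. Inside an edge, the equations for position and momentum are Lipschitz, however rough the costs are in time. At a vertex, the conserved quantity is the energy, which feels this roughness directly. The lower bound combines this remark with a one-sided form of Mather's crossing argument \cite{Ma}. The converse rests on a factorization of monotone maps and on a calibration. The random case uses an exchange of trajectories and a Cameron--Martin estimate on the gap above a minimum; it needs neither the Markov property nor persistence probabilities.

Section \ref{sec:OC} deals with optimal control problems. It ends with an elementary example of a Dirac mass forming inside an edge, which shows that the agents who stop must be excluded. Section \ref{sec:MFG} deals with games. The factorization lemma is proved in the appendix.

\subsection{Notation}

\paragraph{Networks}
A network $\cN$ is a connected union of finitely many closed segments or half-lines $J_i$, the edges, which meet only at their endpoints. The endpoints form the set $\cV$ of vertices. Each edge is identified with an interval by arclength, and its length is $l_i\in(0,\infty]$.

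\paragraph{Moduli}
A modulus is a concave increasing bijection $\omega$ of $[0,\infty)$. Thus $\omega(Cr)\le C\omega(r)$ for $C\ge1$, and $r\le C\omega(r)$ on bounded sets. We set $\omega_0(r)=r$ and $\omega_k=\omega_{k-1}\circ\omega$.

\paragraph{Other notation}
We fix $p>1$ and set $q=p/(p-1)$. A finite measure \emph{has dimension $d$} if it is carried by a Borel set of Hausdorff dimension at most $d$ and vanishes on the Borel sets of dimension less than $d$. The letter $C$ stands for constants which may change from line to line.

\section{Optimal control problems}\label{sec:OC}

\subsection{Setting and assumptions}\label{sec:setting}

\paragraph{The costs}
The setting is that of \cite{AMT}. A trajectory $y\in W^{1,p}(0,T;\cN)$ pays the running cost $\ell_i(y,y',t)$ in the interior of $J_i$. At a vertex $O$, it pays the least of the costs $\ell_i(O,0,t)$ of the adjacent edges and of a specific continuous cost, which may be absent. The terminal cost $g$ is built in the same way from bounded continuous functions on the edges. The functions $\ell_i$, $\partial_x\ell_i$, $\partial_a\ell_i$ are continuous, and we always assume:
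\begin{description}
\item{[H1]} $\ell_i(x,a,t)\ge C_0|a|^p-C_1$, with $C_0>0$.
\item{[H2]} $\ell_i/(1+|a|^p)$ is continuous in $t$, uniformly for $x$ bounded and $a\in\R$.
\item{[H3]} $|\partial_x\ell_i|\le C(1+|a|^p)$ and $|\partial_a\ell_i|\le C(1+|a|^{p-1})$ for $x$ bounded.
\item{[H4]} $\ell_i$ is strictly convex in $a$.
\end{description}
Let $u$ be the value function. We use the following facts from \cite[Propositions 2.7 and 2.14, Remark 2.8, Lemma 2.15, Theorem 4.1]{AMT}.
\begin{description}
\item{(a)} Optimal trajectories exist. Those starting in a compact set form a compact set for uniform convergence.
\item{(b)} If two optimal trajectories meet, following one until they meet and the other afterwards gives an optimal trajectory.
\item{(c)} On an open time interval in which it avoids the vertices, an optimal trajectory is $C^1$. Its momentum $P=\partial_a\ell_i(y,y',t)$ is absolutely continuous there, with $P'=\partial_x\ell_i(y,y',t)$.
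\end{description}
Our additional assumption involves a modulus $\omega$.
\begin{description}
\item{[S]} The functions $\ell_i(\cdot,\cdot,t)$ are $C^2$ in $J_i\times(\R\setminus\{0\})$. On each compact subset of this set, uniformly in time, their second derivatives are bounded, $\partial^2_{aa}\ell_i$ is bounded below by a positive constant, and
\[
|\ell_i(x,a,t)-\ell_i(x,a,t')|\le C\omega(|t-t'|).
\]
\end{description}
For example, $\kappa_i(x,t)|a|^p+\lambda_i(x,t)$ satisfies [S] if $\kappa_i\ge c>0$ and $\lambda_i$ are bounded in $C^2$ with respect to $x$ and have the modulus $C\omega$ in $t$.

\paragraph{Populations}
Let $m_0$ be a probability measure on $\cN$ with compact support and bounded density. A \emph{population} is a probability measure $\mu$ on the optimal trajectories under which $y(0)$ has the law $m_0$. The law of $y(t)$ is denoted by $m(t)$.

\begin{definition}
Let $t\in(0,T)$, $k\ge0$ and $0<\eta<\min(t,T-t,1)$. The set $\cR_k^\eta(t)$ consists of the optimal trajectories $y$, starting in the support of $m_0$, such that
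\begin{itemize}
\item $\eta\le|y'|\le1/\eta$ a.e. in $(0,t+\eta)$;
\item $y$ meets $\cV$ at exactly $k$ times $s_1(y)<\dots<s_k(y)$ of $(0,t+\eta)$, and these \emph{passage times} lie in $[\eta,t-\eta]$.
\end{itemize}
We set $\cR_k(t)=\bigcup_\eta\cR_k^\eta(t)$.
\end{definition}
Thus $\cR_k(t)$ describes the agents who are inside an edge at time $t$, after crossing $k$ vertices without ever stopping. The passage times cut $[0,t+\eta]$ into $k+1$ closed intervals, the \emph{legs}, numbered from $0$ to $k$. By (c), $y$ is monotone on each leg. The list of the $k+1$ oriented edges is the \emph{itinerary} of $y$. There are finitely many itineraries, and $\cR_k^\eta(t)$ is compact by (a). Along an itinerary, we always orient the edges in the direction of motion.

\subsection{A lower bound on the dimension}

\begin{theorem}\label{thm:lower}
Assume {\rm[S]}. Given $t$, $k$ and $\eta$, there is a constant $C$ such that, for every population $\mu$ and every interval $I$ of an edge,
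\begin{equation}\label{eq:frost}
\mu\{y\in\cR_k^\eta(t):\ y(t)\in I\}\le C\omega_k(|I|).
\end{equation}
If $k\ge1$, the same bound holds for $\mu\{y\in\cR_k^\eta(t):\ s_k(y)\in I\}$, where $I$ is a time interval.
\end{theorem}

Consequently, on $\cR_k(t)$, the laws of $y(t)$ and $s_k(y)$ have no atoms. If $\omega(r)=r^\theta$, they vanish on the sets of zero $\theta^k$-dimensional Hausdorff measure. For $\theta=1$, they are absolutely continuous.

The proof takes three lemmas. Fix $y,z\in\cR_k^\eta(t)$ with the same itinerary, and let $s_j$ and $s_j'$ be their passage times. Set $\tau_0=\frac\eta4\min(1,\min_il_i)$, so that every leg lasts at least $4\tau_0$. Positions and speeds stay in compact sets, and the constants below do not depend on $y$ and $z$. By (c), the momenta $P_y,P_z$ are uniformly Lipschitz on each leg. Hence, by [H4], the speeds have one-sided limits at the passage times.

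While $y$ and $z$ are both in their $j$-th leg, set $X=y-z$ and $Q=P_y-P_z$. By [S], (c) and the mean value theorem,
\begin{equation}\label{eq:lin}
Q=\alpha X'+\beta X,\qquad |X'|+|Q'|\le C(|X|+|Q|),
\end{equation}
with $1/C\le\alpha\le C$ and $|\beta|\le C$. By Gronwall's lemma, the values of $|X|+|Q|$ at any two such times are comparable. Moreover, (b) and (c) show that
\begin{equation}\label{eq:nocross}
X'=0\quad\text{wherever $X=0$ in the interior of both legs.}
\end{equation}

\begin{lemma}\label{lem:overtake}
Suppose that $X(r)>0$. If $y$ and $z$ are in their $j$-th leg during $[r,r+\tau_0]$, then $Q(r)\ge-CX(r)$. If they are in their $j$-th leg during $[r-\tau_0,r]$, then $Q(r)\le CX(r)$.
\end{lemma}
\begin{proof}
In the first case, suppose that $D=-Q(r)\ge KX(r)$, with $K\ge1$. By \eqref{eq:lin}, for $\tau\le\tau_0$, we have on $[r,r+\tau]$
\[
Q\le-(1-C\tau)D,\qquad |X|\le(K^{-1}+C\tau)D.
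\]
Fix $\tau$ small. For $K$ large, the first identity in \eqref{eq:lin} gives $X'\le-D/C$ on this interval. Then $X(r+\tau)\le D/K-\tau D/C$, which is negative if $K$ is large enough. So $X$ vanishes at a time where $X'<0$, contrary to \eqref{eq:nocross}. The second case follows by reversing time.
\end{proof}

The next lemma is the Weierstrass--Erdmann corner condition. We check that it needs no differentiability in time.

\begin{lemma}\label{lem:energy}
Let an optimal trajectory meet a vertex at an isolated time $s\in(0,T)$, with incoming and outgoing speeds $a^-,a^+>0$. Let $\ell^\mp$ be the costs of the incoming and outgoing edges, with the vertex at $x=0$. Then the energy
\[
E=a^\pm\partial_a\ell^\pm(0,a^\pm,s)-\ell^\pm(0,a^\pm,s)
\]
has the same value for both signs.
\end{lemma}
\begin{proof}
Fix $h\in(-1,1)$. On $[s-\varepsilon,s+\varepsilon]$, replace the trajectory by the broken line with the same ends which meets the vertex at time $s+\varepsilon h$. Divide the costs by $\varepsilon$ and let $\varepsilon\to0$. We find that $h=0$ minimizes
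\[
(1+h)\,\ell^-\Bigl(0,\frac{a^-}{1+h},s\Bigr)+(1-h)\,\ell^+\Bigl(0,\frac{a^+}{1-h},s\Bigr).
\]
Differentiating at $h=0$ gives the result.
\end{proof}

To unify the notation, let $s_0$ and $s_0'$ stand for the initial \emph{positions} $y(0)$ and $z(0)$.

\begin{lemma}\label{lem:step}
For $1\le j\le k$, we have $|s_{j-1}-s'_{j-1}|\le C\omega(|s_j-s_j'|)$.
\end{lemma}
\begin{proof}
Write $s=s_j$, $s'=s_j'$, and assume $\delta=s'-s\ge0$. The left-hand side is bounded, so we may assume $\delta\le\tau_0$. Let $a_y^\pm$, $P_y^\pm$, $E_y$ be the speeds, momenta and energy of $y$ at this passage, and likewise for $z$. We claim that
\begin{equation}\label{eq:momenta}
|P_y^--P_z^-|\le C\omega(\delta).
\end{equation}
If $\delta=0$, apply Lemma \ref{lem:energy} to the concatenation of $y$ and $z$ at the vertex. This gives $E_y=E_z$. The energy is an increasing function of the speed, so $P_y^-=P_z^-$.

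Let $\delta>0$. Then $X(s)$, in the incoming edge, and $X(s')$, in the outgoing edge, belong to $(0,\delta/\eta]$. Apply Lemma \ref{lem:overtake} backward from $s$ and forward from $s'$. Since the momenta are Lipschitz on each leg,
\begin{equation}\label{eq:onesided}
P_y^--P_z^-\le C\delta,\qquad P_z^+-P_y^+\le C\delta .
\end{equation}
By convexity, $E_z=\max_a\{P_z^\pm a-\ell^\pm(0,a,s')\}$, and similarly for $E_y$ at time $s$. Testing with $a_y^-$ and $a_z^+$ respectively, and using [S], we get
\begin{align*}
E_z&\ge E_y+(P_z^--P_y^-)\,a_y^--C\omega(\delta),\\
E_y&\ge E_z-(P_z^+-P_y^+)\,a_z^+-C\omega(\delta).
\end{align*}
Adding these inequalities and using \eqref{eq:onesided} gives $P_z^--P_y^-\le C\omega(\delta)$. Together with \eqref{eq:onesided}, this proves \eqref{eq:momenta}.

Thus $|X|+|Q|\le C\omega(\delta)$ at time $s$ in the incoming edge, and this bound propagates backward. If $j=1$, evaluate it at time $0$. If $j\ge2$, evaluate it at time $\max(s_{j-1},s'_{j-1})$, where $|X|\ge\eta|s_{j-1}-s'_{j-1}|$.
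\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both trajectories are in their last leg during $[t-\eta,t+\eta]$. By Lemma \ref{lem:overtake}, or by \eqref{eq:nocross} if $X(t)=0$, we have $|Q(t)|\le C|X(t)|$. Propagating backward as above gives $|s_k-s_k'|\le C|y(t)-z(t)|$, also for $k=0$. By Lemma \ref{lem:step},
\[
|y(0)-z(0)|\le C\omega_k(|s_k-s_k'|)\le C\omega_k(|y(t)-z(t)|).
\]
So the trajectories with a given itinerary and with $y(t)\in I$, or with $s_k\in I$, start in an interval of length $C\omega_k(|I|)$. Since $m_0$ has a bounded density, summing over the itineraries completes the proof.
\end{proof}

\subsection{Every measure satisfying the bound is reached}

\paragraph{The model on the line}
For $k\ge1$, let $\cL_k$ be the real line with the vertices $2,4,\dots,2k$. Its edges, from left to right, are $J_0,\dots,J_k$. We take $T=2k+2$, $g=0$, no specific costs at the vertices, and
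\begin{equation}\label{eq:model}
\ell_j(x,a,t)=\ell^\circ(a)+\lambda_j(t),\qquad \ell^\circ(a)=\frac{|a|^p}p-a+\frac1q .
\end{equation}
The function $\ell^\circ$ is nonnegative and vanishes only at $a=1$. The continuous functions $\lambda_j$ are the \emph{tolls}, and $m_0$ is the Lebesgue measure on $[-1,0]$. Assumption [S] holds as soon as the tolls have the modulus $C\omega$.

\begin{theorem}\label{thm:converse}
Let $\nu$ be a probability measure on $[0,1]$ such that $\nu(I)\le K\omega_k(|I|)$ for all intervals $I$. There are tolls with modulus $C\omega$ for which the model on $\cL_k$ has exactly one population, and this population has the following properties.
\begin{enumerate}
\item All velocities lie in $[2/3,2]$, and $m(t)(\cV)=0$ for all $t$.
\item For $t\in(2k+1,T)$, the population is carried by $\cR_k^\eta(t)$ for some $\eta$, and $m(t)$ is $\nu$ translated by $t-1$.
\end{enumerate}
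\end{theorem}

The roughness of $\nu$ has to be shared among the $k$ vertices. This is done by the following lemma, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:factor}
Let $F$ be a nondecreasing map of $[0,1]$ onto itself with modulus $K\omega_k$. Then $F=f_1\circ\dots\circ f_k$, where the $f_j$ are nondecreasing maps of $[0,1]$ onto itself with modulus $C\omega$, and $f_2,\dots,f_k$ have Lipschitz inverses.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
\emph{Step 1: a family of trajectories.}
Apply Lemma \ref{lem:factor} to $F(\xi)=\nu([1-\xi,1])$. For $\xi\in[0,1]$, set $\xi_k=\xi$ and $\xi_{j-1}=f_j(\xi_j)$, so that $\xi_0=F(\xi)$. Let $y_\xi$ be the broken line which starts at $-\xi_0$, reaches the vertex $2j$ at time $2j+\xi_j$ for $1\le j\le k$, and then moves at unit speed. Its successive speeds are
\[
a_0=\frac{2+\xi_0}{2+\xi_1},\qquad a_j=\frac2{2+\xi_{j+1}-\xi_j}\quad(1\le j<k),\qquad a_k=1,
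\]
and lie in $[2/3,2]$. For $\xi\notin[0,1]$, set $y_\xi(t)=t-\xi$. This formula also holds for $\xi=0$ and $\xi=1$.

As functions of $\xi$, the delays $\xi_1,\dots,\xi_k$ are continuous and increasing, and $\xi_0$ is continuous and nondecreasing. So the graphs of the $y_\xi$ foliate $\R\times(0,T]$. Let $a(x,t)$ be their slope. In each strip $J_j\times(0,T]$, this function is continuous up to the boundary. It is locally Lipschitz inside the strip, since two segments that do not meet during $[t-\rho,t+\rho]$ have slopes differing by at most $1/\rho$ times their distance at time $t$. As $a$ is constant along the segments,
\begin{equation}\label{eq:burgers}
\partial_ta+a\,\partial_xa=0\quad\text{a.e. in each strip.}
\end{equation}

\emph{Step 2: the tolls.}
Set $\lambda_0=0$ and
\begin{equation}\label{eq:tolls}
\lambda_j(t)-\lambda_{j-1}(t)=\frac{a(2j^+,t)^p-a(2j^-,t)^p}q .
\end{equation}
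This difference vanishes outside $(2j,2j+1)$. At $t=2j+\xi_j$, it is a smooth function of $\xi_j$, of $f_j(\xi_j)$ and, if $j<k$, of $f_{j+1}^{-1}(\xi_j)$. So the tolls have the modulus $C\omega$.

\emph{Step 3: optimality.}
By \eqref{eq:burgers}, there is a $C^1$ function $w$ in each strip with
\[
\partial_xw=a^{p-1}-1,\qquad\partial_tw=\lambda_j+\frac{1-a^p}q .
\]
By \eqref{eq:tolls}, the two values of $\partial_tw$ agree at each vertex. Adjusting the constants, we obtain a Lipschitz function on $\R\times[0,T]$. Since $a(\cdot,T)=1$, we may assume that $w(\cdot,T)=0$.

Let $y$ be any trajectory. At almost every time at which $y$ is inside an edge, its running cost minus $\frac d{dt}w(y,t)$ equals
\[
\frac{|y'|^p}p-a^{p-1}y'+\frac{a^p}q .
\]
This is nonnegative, and vanishes only if $y'=a(y,t)$. At almost every time at which $y$ is at the vertex $2j$, the same difference equals $\min_\pm a(2j^\pm,t)^p/q>0$. Hence the cost of $y$ is at least $-w(y(0),0)$. Equality holds if and only if $y$ spends no time at the vertices and $y'=a(y,t)$ a.e. Since $a$ is positive and locally Lipschitz inside the strips, this means that $y$ is one of the $y_\xi$.

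The optimal trajectories from $x\in[-1,0]$ are therefore the $y_\xi$ with $F(\xi)=-x$. There is only one, except for countably many $x$. So the population is unique, and it is the law of $y_\xi$ when $\xi$ has the distribution function $F$. Each $\xi_j$ then has the continuous distribution function $f_1\circ\dots\circ f_j$, so no vertex ever carries mass. Finally, for $t>2k+1$, we have $y_\xi(t)=(t-1)+(1-\xi)$, and $1-\xi$ has the law $\nu$.
\end{proof}

\begin{remark}\label{rem:any}
If $\nu$ has no atoms, its distribution function has some modulus $\omega$. So every such $\nu$ is reached through one vertex, with continuous tolls. Also, given $\theta<1$ and $d>0$, every $\nu$ with $\nu(I)\le K|I|^d$ is reached with $\theta$-H\"older tolls as soon as $\theta^k\le d$. For $p=2$, the costs \eqref{eq:model} satisfy the strongest assumption, {\rm[H6]}, of \cite[Remark 2.28]{AMT}.
\end{remark}

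\subsection{Random tolls}

We return to a general network. Let $\theta\in(0,1)$, $\kappa>0$, and
\begin{equation}\label{eq:random}
\ell_i(x,a,t)=\ell_i^\circ(a)+\kappa B_i(t).
\end{equation}
The $B_i$ are independent fractional Brownian motions of Hurst index $\theta$. The functions $\ell_i^\circ$ satisfy [H1]--[H4] and [S]. All the other data are deterministic.

\begin{theorem}\label{thm:random}
Almost surely, the following holds for every population $\mu$, every $k\ge1$ and all $0<t<t'<T$.
\begin{enumerate}
\item The image by $s_k$ of the restriction of $\mu$ to $\cR_k(t)$ has dimension $\theta^k$.
\item The image by $y\mapsto y(t)$ of the restriction of $\mu$ to $\cR_k(t)\cap\cR_{k+1}(t')$ has dimension $\theta^k$.
\end{enumerate}
\end{theorem}

The statement is empty when these restrictions vanish. Corollary \ref{cor:line} below gives a case in which they carry the whole population. The only probabilistic input is the next lemma, whose proof is postponed to Section \ref{sec:gap}.

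\begin{lemma}\label{lem:gap}
Let $W$ be a compact interval contained in an open interval $W'\subset(0,T)$. Let $\Psi:C([0,T])\to C(W)$ be a continuous map such that
\begin{equation}\label{eq:equiv}
\Psi[b+H']=\Psi[b]+H\quad\text{on $W$, for all $b$ and all }H\in C_c^\infty(W').
\end{equation}
Let $B$ be a fractional Brownian motion of index $\theta$, and let $\gamma>\theta$. Almost surely, there are $s_*\in W$ and $c>0$ such that
\begin{equation}\label{eq:growth}
\Psi[B](s)\ge\Psi[B](s_*)+c|s-s_*|^{1+\gamma}\qquad\text{for all }s\in W.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Almost surely, the tolls are H\"older continuous with every exponent less than $\theta$. By Theorem \ref{thm:lower}, both measures vanish on the sets of dimension less than $\theta^k$. It remains to find sets of dimension at most $\theta^k$ which carry them.

\emph{Step 1: reduction to finitely many variables.}
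By (c), a trajectory in $\cR_n(t)$ is affine on each leg. Two consecutive edges of its itinerary are distinct. Indeed, it would otherwise leave a point and return to it within the same closed edge, and staying at this point would be strictly cheaper by Jensen's inequality.

Call \emph{frame} the following data, with rational endpoints and rational $t_1$:
\begin{itemize}
\item an itinerary $J_{i_0},\dots,J_{i_n}$, with $n\ge1$ and $i_{j-1}\ne i_j$;
\item a compact interval $W_0$ inside the first edge, whose points are described by their distance $x$ to the first vertex of the itinerary;
\item a time $t_1<T$ and disjoint compact intervals $W_1<\dots<W_n$ in $(0,t_1)$.
\end{itemize}
An optimal trajectory \emph{fits} the frame if it starts in $W_0$ and follows the itinerary on $[0,t_1]$, with affine legs and passage times $s_j\in W_j$, and is inside $J_{i_n}$ at time $t_1$. There are countably many frames. For $n\ge1$, every trajectory in $\cR_n(t)$ which does not start at a vertex fits one of them.

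Fix a frame. For $s_0=x\in W_0$ and $s_j\in W_j$, set
\[
\Phi(s_0,\dots,s_n)=\sum_{j=1}^nc_j(s_{j-1},s_j)+\kappa\sum_{j=1}^n\int_0^{s_j}(B_{i_{j-1}}-B_{i_j})\,dr+U(s_n),
\]
where
\begin{gather*}
c_1(x,s)=s\,\ell^\circ_{i_0}\Bigl(\frac xs\Bigr),\qquad
c_j(s,s')=(s'-s)\,\ell^\circ_{i_{j-1}}\Bigl(\frac{l_{i_{j-1}}}{s'-s}\Bigr)\quad(j\ge2),\\
U(s)=\kappa\int_0^{t_1}B_{i_n}\,dr+\inf_{0<x'<l_{i_n}}\Bigl\{(t_1-s)\,\ell^\circ_{i_n}\Bigl(\frac{x'}{t_1-s}\Bigr)+u(x',t_1)\Bigr\}.
\end{gather*}
Here $x'$ is the coordinate on the last edge, measured from the last vertex. The function $\Phi$ is an infimum of costs of trajectories starting from $x$. So $\Phi\ge u(x,0)$, with equality at the passage times of any trajectory that fits the frame.

Each $c_j$ is $C^2$ on $W_{j-1}\times W_j$. The function $u(\cdot,t_1)$ is bounded, depends only on the tolls on $[t_1,T]$, and is Lipschitz with respect to them for the uniform norm. By [H1], $\Phi$ is therefore jointly continuous in its arguments and in the tolls.

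\emph{Step 2: growth near the minimum.}
For $1\le j\le n$, let $\Psi_j(x,s)$ be the minimum of $\Phi$ under the constraints $s_0=x$ and $s_j=s$. Choose an open interval $W_j'\subset(0,t_1)$ which contains $W_j$ and meets no other time interval of the frame. If $H\in C_c^\infty(W_j')$, adding $H'$ to $B_{i_{j-1}}$ adds $\kappa H(s_j)$ to $\Phi$. So, when $x$ and the other tolls are fixed, $\Psi_j(x,\cdot)/\kappa$ satisfies \eqref{eq:equiv} as a function of $B_{i_{j-1}}$.

Property \eqref{eq:growth} defines an $F_\sigma$ subset of $C(W_j)$, so we may apply Lemma \ref{lem:gap} and Fubini's theorem. Almost surely, for every frame, every $j$ and every rational $\gamma\in(\theta,1)$, the function $\Psi_j(x,\cdot)$ satisfies \eqref{eq:growth} for a.e. $x\in W_0$. We fix such a realization. Given a frame and $\gamma$, let $A_M$ be the set of $x\in W_0$ for which this holds for all $j$ with $c=1/M$. The union of the $A_M$, $M\in\mathbb N$, has full measure in $W_0$.

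\emph{Step 3: exchange of trajectories.}
Let $y,z$ fit the frame and start from $x=s_0$ and $x'=s_0'$ in $A_M$, with passage times $s_j$ and $s_j'$. Exchange their passage times from the index $j$ on. Only the term $c_j$ couples the two parts, so
\begin{multline*}
\Phi(s_0,\dots,s_{j-1},s_j',\dots,s_n')+\Phi(s_0',\dots,s_{j-1}',s_j,\dots,s_n)-u(x,0)-u(x',0)\\
=c_j(s_{j-1},s_j')+c_j(s_{j-1}',s_j)-c_j(s_{j-1},s_j)-c_j(s_{j-1}',s_j').
\end{multline*}
The right-hand side is at most $C|s_{j-1}-s_{j-1}'|\,|s_j-s_j'|$. On the left, the first term is at least $\Psi_j(x,s_j')$ and the second is at least $u(x',0)$. Moreover, $s_j$ minimizes $\Psi_j(x,\cdot)$, with the value $u(x,0)$. By \eqref{eq:growth},
\[
M^{-1}|s_j-s_j'|^{1+\gamma}\le\Psi_j(x,s_j')-u(x,0)\le C|s_{j-1}-s_{j-1}'|\,|s_j-s_j'|.
\]
By induction on $j$,
\begin{equation}\label{eq:flat}
|s_j-s_j'|\le C_M|x-x'|^{1/\gamma^j},\qquad 1\le j\le n.
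\end{equation}

\emph{Step 4: conclusion.}
Cut $W_0$ into $N$ equal intervals. By \eqref{eq:flat}, the $k$-th passage times of the trajectories which fit the frame and start in $A_M$ are covered by $N$ closed intervals of length $CN^{-1/\gamma^k}$. They thus lie in a compact set of dimension at most $\gamma^k$. If $k<n$ and $s_k\le t\le s_{k+1}$, then $y(t)$ is a Lipschitz function of $(s_k,s_{k+1})$. So the same conclusion holds for these positions. Take the union over $M$ and over the frames, and then the intersection over $\gamma$. Since $m_0$ is absolutely continuous, the resulting Borel sets carry the two measures, and their dimension is at most $\theta^k$.
\end{proof}

\begin{corollary}\label{cor:line}
Consider the model on $\cL_k$ with the tolls $\lambda_j=\kappa B_j$. With a probability which tends to $1$ as $\kappa\to0$, for every population and every $j=1,\dots,k$, the measure $m(2j+\frac32)$ is carried by $J_j$ and has dimension $\theta^j$.
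\end{corollary}
\begin{proof}
Let $\varepsilon=\max_j\|\lambda_j\|_\infty$, and let $y$ be optimal from $x\in[-1,0]$. Comparison with the motion at unit speed gives
\begin{equation}\label{eq:kinetic}
\int_0^T\ell^\circ(y')\,dt\le2T\varepsilon .
\end{equation}
If $\varepsilon$ is small, then $|y(t)-x-t|\le1/4$ on $[0,T]$. So $y$ visits all the vertices in order, and its mean speed over any displacement of length at least $2$ lies in $[4/5,4/3]$. Since $y$ is affine away from the vertices, the times spent at a given vertex form an interval.

Suppose that this interval has a length $\delta>0$. Let $l\ge2$ be the length of the preceding affine piece. Travel along this piece at constant speed, taking the extra time $\delta$ instead of waiting. The total duration and displacement are unchanged. Covering the length $l$ in a time $\tau$ contributes $l^p\tau^{1-p}/p$ to $\int|y'|^p/p$, and the derivative of this quantity in $\tau$ is $-(l/\tau)^p/q$. We thus save at least $(4/5)^p\delta/q$, while the tolls increase by at most $2\varepsilon\delta$. This is impossible for small $\varepsilon$.

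So $y$ never stops, and after the last vertex it moves at unit speed. At time $t=2j+\frac32$, it is inside $J_j$ and belongs to $\cR_j(t)$. For $j<k$, apply point 2 of Theorem \ref{thm:random}. For $j=k$, apply point 1, since $y(t)=2k+t-s_k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}\label{sec:gap}

The argument is similar in spirit to the estimates on the gap between the best and second best solutions of a randomly perturbed discrete problem, see \cite{BV}.

We recall the Cameron--Martin theorem, see \cite{Li}. If $h$ belongs to the Cameron--Martin space of $B$, with norm $\|h\|$, the law of $B+h$ has the density $\exp(Z-\|h\|^2/2)$ with respect to that of $B$. Here $Z$ is a centered Gaussian variable of variance $\|h\|^2$. By the spectral representation of $B$, every $h\in C_c^\infty(0,T)$ belongs to this space, and
\begin{equation}\label{eq:CM}
\|h\|^2\le C\int_\R|\zeta|^{1+2\theta}|\hat h(\zeta)|^2\,d\zeta .
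\end{equation}

Let $s_*(b)$ be the smallest minimizer of $\Psi[b]$; it is a Borel function of $b$. For a small $r>0$, let $G_r$ be the set of $b$ such that
\[
\Psi[b](s)\ge\min\Psi[b]+r^{1+\gamma}\quad\text{whenever $s\in W$ and }|s-s_*(b)|\ge2r .
\]
Consider the integers $n$ for which $((n-1)r,nr]$ meets $W$. There are at most $C/r$ of them, and the sets $E_n=\{b:\ s_*(b)\in((n-1)r,nr]\}$ form a partition. Fix $\chi\in C_c^\infty(-2,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,0]$. Set
\[
H_n(s)=r^{1+\gamma}\chi(s/r-n),\qquad h_n=H_n'.
\]
For small $r$, we have $H_n\in C_c^\infty(W')$, and \eqref{eq:CM} gives $\|h_n\|\le Cr^{\gamma-\theta}$.

We claim that $b+h_n\in E_n$ implies $b\in E_n\cap G_r$. Let $\bar s=s_*(b+h_n)$, so that $H_n(\bar s)=r^{1+\gamma}$. By \eqref{eq:equiv},
\[
\Psi[b](s)-\Psi[b](\bar s)=\bigl(\Psi[b+h_n](s)-\Psi[b+h_n](\bar s)\bigr)+\bigl(r^{1+\gamma}-H_n(s)\bigr).
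\]
Both terms on the right are nonnegative. The first is positive for $s<\bar s$, so $s_*(b)=\bar s$. The second equals $r^{1+\gamma}$ for $|s-\bar s|\ge2r$. This proves the claim.

The events $\{B+h_n\in E_n\}$ are therefore disjoint and contained in $\{B\in G_r\}$. Using $e^z\ge1+z$, we obtain
\begin{align*}
\PP(B\in G_r)&\ge\sum_n\EE\bigl[\mathbf 1_{E_n}(B)\exp(Z_n-\|h_n\|^2/2)\bigr]\\
&\ge1-\EE\max_n|Z_n|-\tfrac12\max_n\|h_n\|^2\ \ge\ 1-Cr^{\gamma-\theta}\sqrt{\log(1/r)} .
\end{align*}
The last step is the usual bound on the maximum of $C/r$ Gaussian variables. By the Borel--Cantelli lemma, almost surely $B\in G_r$ for all dyadic $r$ below some $r_0>0$. For $s\ne s_*$, take the largest dyadic $r\le\min(r_0,|s-s_*|/2)$. This yields \eqref{eq:growth}. \qed

\subsection{Agents who stop}

Agents who stop at a vertex are known to create atoms \cite{AMMT}. The following computation shows that stopping inside an edge may have the same effect.

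\begin{proposition}\label{prp:stop}
Let $1<\beta<p$. Let $V\in C^1(\R)$ be bounded, equal to $|x|^\beta$ on $[-1,1]$ and at least $1$ elsewhere. On $\cL_1$, take the running cost $|a|^p/p+V(x)/q$ in both edges, $g=V$ and any horizon $T>p/(p-\beta)$. If $m_0$ is supported in $[-1,1]$, then $m(t)=\delta_0$ for all $t\ge p/(p-\beta)$.
\end{proposition}
\begin{proof}
Set $w(x)=\int_0^{\min(|x|,1)}r^{\beta/q}\,dr$. Then $|w'|^q\le V$, and $w\le V$ because $1+\beta/q\ge\beta$. By Young's inequality, a trajectory from $x\in[-1,1]$ costs at least $w(x)-w(y(T))+V(y(T))\ge w(x)$. Equality requires $y'=-\operatorname{sign}(y)|y|^{\beta/p}$. The solution of this equation reaches $0$ at time $\frac p{p-\beta}|x|^{1-\beta/p}$ and stays there. Its cost is $w(x)$, so it is the only optimal trajectory.
\end{proof}

Thus, for every $p$, the general assumptions of \cite{AMT} do allow singularities to form inside an edge. For $p>2$, we may take $\beta=2$ and $V$ smooth. Then [S] holds, so \eqref{eq:frost} cannot be extended to the agents who stop, even for $k=0$.

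\section{Mean Field Games}\label{sec:MFG}

\subsection{Setting and assumptions}

The running and terminal costs $L_i[m](x,a)$ and $G_i[m](x)$ now depend on a probability measure $m$, and not on time. A \emph{relaxed equilibrium} is a measure $\mu$ which is a population for the control problem with the costs $L_i[m(t)]$ and $G_i[m(T)]$, where $m(t)$ is the law of $y(t)$ under $\mu$.

We make the assumptions [$H_{MFG,1}$] and [$H_{MFG,2}$] of \cite{AMT}. These are [H1]--[H4], uniformly in $m$ and with the Kantorovich--Rubinstein distance $d_1(m,m')$ in place of $|t-t'|$, together with the continuity in $m$ of the other costs and the $C^1$ regularity of the $G_i[m]$. Under these assumptions, equilibria exist, and each of them is carried by trajectories with a common Lipschitz constant \cite[Theorem 3.2, Remark 3.3, Theorem 4.4]{AMT}. We denote by [$S_{MFG}$] the assumption [S] for the functions $L_i[m]$, again uniformly in $m$ and with $d_1(m,m')$ in place of $|t-t'|$.

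\subsection{The distribution of states at equilibrium}

\begin{theorem}\label{thm:mfg}
\begin{enumerate}
\item Under {\rm[$H_{MFG,1}$]}, {\rm[$H_{MFG,2}$]} and {\rm[$S_{MFG}$]}, every relaxed equilibrium whose initial distribution has a bounded density and a compact support satisfies the estimates of Theorem \ref{thm:lower}.
\item Let $\nu$ be as in Theorem \ref{thm:converse}. There are $R>0$ and a game on $\cL_k$ satisfying these assumptions, with a uniform initial distribution on $[-1,0]\cup[R,R+1]$, which has exactly one relaxed equilibrium. No agent stops, no vertex carries mass, and, for $t\in(2k+1,T)$, the restriction of $m(t)$ to $(-\infty,R)$ is $\nu/2$ translated by $t-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The map $t\mapsto m(t)$ is Lipschitz for $d_1$. So the costs $L_i[m(t)]$ satisfy [S] with the same modulus $\omega$, and Theorem \ref{thm:lower} applies.

2. Take the tolls given by Theorem \ref{thm:converse}. Let $\mathsf c[m]$ be the projection onto $[0,T]$ of
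\[
2\int(x-R)_+\,m(dx)-\tfrac12 ,
\]
and set $L_j[m](x,a)=\ell^\circ(a)+\lambda_j(\mathsf c[m])$ and $G_j=0$. The function $\mathsf c$ is Lipschitz for $d_1$, so the assumptions hold, up to adding a constant to all running costs.

Whatever the flow of measures is, an optimal trajectory satisfies \eqref{eq:kinetic} with $\varepsilon=\max_j\|\lambda_j\|_\infty$. Its length is thus at most a constant $D$ independent of $R$. Choose $R>2k+D$. The agents starting in $[-1,0]$ never reach $R$. Those starting in $[R,R+1]$ never meet a vertex, so their toll does not depend on their path, and they move at unit speed. Hence $\mathsf c[m(t)]=t$ in any equilibrium.

It follows that the equilibria are exactly the measures in which the second group moves at unit speed and the first group, normalized, is a population for the costs \eqref{eq:model}. We conclude by Theorem \ref{thm:converse}.
\end{proof}

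\begin{remark}
If uniqueness is not required, the second group can be removed. For the population of Theorem \ref{thm:converse}, the mean position $M(t)=\int x\,m(t)(dx)$ satisfies $M'\ge2/3$. Take $\mathsf c[m]=M^{-1}(\int x\,m(dx))$, after projecting the argument onto $[M(0),M(T)]$. This population is then an equilibrium of a game whose costs depend on $m$ only through its mean.
\end{remark}

\begin{remark}
The construction in point 2 works for arbitrary continuous tolls, so Corollary \ref{cor:line} also describes the first group in every equilibrium of a game with random costs. We do not know whether Theorem \ref{thm:random} remains true when a general smooth interaction is added to \eqref{eq:random}. The lower bound persists, but a perturbation of the tolls then changes the equilibrium, and \eqref{eq:equiv} is lost.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:factor}}\label{app}

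We first prove a sandwich property. It is an analogue for intervals of Frank's separation theorem for submodular functions \cite{Fr}.

\begin{lemma}\label{lem:sandwich}
Let $\omega$ and $\sigma$ be moduli, and let $F$ be nondecreasing on $[0,1]$ with modulus $\sigma\circ\omega$. There is a function $f$ such that
\[
\sigma^{-1}\bigl(F(t)-F(s)\bigr)\le f(t)-f(s)\le\omega(t-s)\qquad\text{for }0\le s\le t\le1 .
\]
\end{lemma}
\begin{proof}
For $I=[s,t]$, set $\phi(I)=\sigma^{-1}(F(t)-F(s))$ and $\psi(I)=\omega(t-s)$, so that $0\le\phi\le\psi$. Since $\sigma^{-1}$ is convex and $\omega$ is concave, any two intersecting intervals satisfy
\begin{equation}\label{eq:modular}
\begin{aligned}
\phi(I)+\phi(I')&\le\phi(I\cup I')+\phi(I\cap I'),\\
\psi(I)+\psi(I')&\ge\psi(I\cup I')+\psi(I\cap I').
\end{aligned}
\end{equation}

Fix a finite subset of $[0,1]$. For $s<t$ in this set, give the arc from $s$ to $t$ the weight $\psi([s,t])$, and the arc from $t$ to $s$ the weight $-\phi([s,t])$. We need the increment of $f$ along every arc to be at most its weight. If no closed walk has a negative weight, we can take for $f$ the least weight of a walk from a fixed point.

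Suppose that there is a negative closed walk, and take one with the fewest arcs. By \eqref{eq:modular}, merging two consecutive arcs with the same direction does not increase the weight. So the directions alternate. As $\phi\le\psi$, there are at least four arcs. Choose an arc spanning a shortest interval $I_0$. Its two neighbours span intervals $I,I'$ with $I\cap I'=I_0$. Replace these three arcs by the single arc spanning $I\cup I'$. The weight does not increase: according to the direction of the middle arc, \eqref{eq:modular} gives
\[
\psi(I)-\phi(I_0)+\psi(I')\ge\psi(I\cup I')\quad\text{or}\quad-\phi(I)+\psi(I_0)-\phi(I')\ge-\phi(I\cup I').
\]
This contradicts the minimality of the walk.

So $f$ exists on every finite set, and we may normalize it by $f(0)=0$. A diagonal argument defines it on the rationals of $[0,1]$, and it extends by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
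For $k=1$, take $f_1=F$. For $k\ge2$, apply Lemma \ref{lem:sandwich} with $\sigma=K\omega_{k-1}$ and $f(0)=0$, and set
\[
f_k(t)=\frac{f(t)+t}{f(1)+1}.
\]
This is an increasing bijection of $[0,1]$ with modulus $C\omega$ and a Lipschitz inverse. For $s\le t$,
\[
F(t)-F(s)\le K\omega_{k-1}\bigl(f(t)-f(s)\bigr)\le C\omega_{k-1}\bigl(f_k(t)-f_k(s)\bigr).
\]
So $F\circ f_k^{-1}$ has the modulus $C\omega_{k-1}$, and we conclude by induction.
\end{proof}

\end{document}
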